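\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\rZ}{\mathrm Z}
\newcommand{\sr}{^\star}
\newcommand{\e}{\mathrm e}
\newcommand{\vep}{\varepsilon}
\newcommand{\uT}{\underline{\mathrm T}}
\newcommand{\pT}{\overline{\mathrm T}}
\newcommand{\dg}{\mathrm d_g}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\errObs}{oe}
\DeclareMathOperator{\errEst}{ee}

\begin{document}

\title{A Short Proof of the Bin--Marconi Estimation Bounds\\ for Identification-Based Adaptive Observers}
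\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bin and Marconi coupled an extended high-gain observer with a discrete-time identifier, and bounded the state and parameter errors along uniformly bounded plant trajectories in terms of the disturbances and of the optimal prediction error. We give a short, self-contained proof of their theorem. It uses a single error vector, which does not jump, and one elementary estimate for linear differential equations, applied twice. As in the original proof, the asymptotic bounds use an asymptotic gain of the identifier and a Lipschitz estimate for the saturation. We state these two properties explicitly and show that neither can be omitted. The argument also shows that, for fixed constants in these properties, the state bound holds with an observer gain of order $\uT^{-1/2}$ as the minimum time $\uT$ between updates tends to zero. An example shows that this order is optimal.
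\end{abstract}

\begin{IEEEkeywords}
Adaptive Observers, High-Gain Observers, Identification for Control, Input-to-State Stability
\end{IEEEkeywords}

\section{Introduction}

\subsection{Problem Description and Literature Overview}
This note concerns the perturbed chain of integrators
\begin{equation}\label{plant}
\dot x_i=x_{i+1}+d_i\quad(1\le i<n),\qquad \dot x_n=\phi(x)+d_n,\qquad y=x_1+\nu,
\end{equation}
with $x=\col(x_1,\dots,x_n)$ and $x_i\in\R^p$. Only $y$ is measured. The map $\phi$ and the disturbances $d=\col(d_1,\dots,d_n)$ and $\nu$ are unknown, and both $x$ and $\phi$ are to be estimated.

High-gain observers estimate $x$ approximately without a model of $\phi$ \cite{KP}, and their extended version also estimates the signal $\phi(x)$ \cite{FK}. For perturbations with a known parametrization, a modular design in which such an observer feeds a parameter estimator was given in \cite{GSJ}. Bin and Marconi \cite{BM} allow any discrete-time identifier with suitable stability properties, and do not assume that its model set contains $\phi$. Their main result \cite[Theorem~1]{BM} gives a practical estimate valid at all times, and asymptotic estimates in terms of the optimal prediction error. Related conditions on the identifier are used for output regulation in \cite{BBM,GBM}.

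The only proof of this theorem known to us is the one in \cite[Appendix~A]{BM}. It uses a different error vector for each of the two claims. The second vector is centered at the current optimal model, so it jumps when that model is updated. One therefore needs an estimate along flows, an estimate at jumps, and an induction in which fast decay offsets the growth allowed at each jump. The induction is referred to standard input-to-state stability (ISS) arguments, and its outcome is coupled with the bound for the identifier by two substitutions.

\subsection{Objectives, Results and Organization of the Paper}
Our aim is to remove the jumps from this analysis. We compare the extended state with the true signal $\phi(x)$ throughout. The error then solves an ordinary linear differential equation, whose input contains the time derivative of $\phi(x)$. A small prediction error does not make this input small. It does, however, control the \emph{integrals} of the input, and a stable linear system can be estimated through these integrals alone. Both claims follow from this observation.

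Section~\ref{sec:obs} recalls the observer and Section~\ref{sec:main} states the theorem. Section~\ref{sec:gain} records what the argument says about the gain, and Section~\ref{sec:ex} gives examples. The proofs are in the Appendix.

\subsection{Contribution of the Paper}
The observer and the conclusions of Theorem~\ref{thm} are due to \cite{BM}. Our contribution is the proof. It needs no second change of coordinates, no jump estimate, no induction and no result from ISS theory. Its ingredients are classical. The scaled error is the usual one for extended high-gain observers \cite{FK}. Measuring a perturbation by its integrals is familiar from averaging and from the diminishing perturbations of Strauss and Yorke \cite{SY}, and we claim no novelty for Lemma~\ref{lem}. The last step is a scalar small-gain inequality between upper limits, as in \cite{Teel,BM}.

Two hypotheses of \cite{BM} are worded more weakly than they are used in its proof. We take them in the form in which they are used, labelled \eqref{C1} and \eqref{C2} below. Some such reading is unavoidable, since the asymptotic claim is false under the literal wording of either hypothesis (Sections~\ref{ex:1} and~\ref{ex:2}).

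\subsection{Notation}
Vectors carry the Euclidean norm and matrices the induced norm. The classes $\cK$ and $\mathcal{KL}$ are the usual ones. Solutions of hybrid systems are indexed by time $t$ and jump count $j$ \cite{GST}, and are \emph{complete} if their domain is unbounded. We write $t^j$ for the time at which the count passes from $j$ to $j+1$, and we drop an argument on which a signal does not depend. \emph{Hybrid inputs} are measurable and locally essentially bounded along flows. The symbols $|u|_t$ and $|u|_j$ denote the supremum of $|u|$ up to time $t$ and up to count $j$, essential along flows and pointwise at jumps. An unadorned $\limsup$ is taken as $t+j\to\infty$.

\section{The Adaptive Observer}\label{sec:obs}
The setting is that of \cite{BM}. Write \eqref{plant} as $\dot x=Ax+B\phi(x)+d$, $y=Cx+\nu$, where $Ax=\col(x_2,\dots,x_n,0)$, $B\xi=\col(0,\dots,0,\xi)$ and $Cx=x_1$.

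\begin{assumption}\label{ass}
The map $\phi$ is locally Lipschitz and $d,\nu$ are hybrid inputs. There are compact sets $\cX_0\subset\cX\subset\R^{np}$ and sets of inputs $\D(x_0)$, $x_0\in\cX_0$, such that $x$ remains in $\cX$ whenever $x(0)\in\cX_0$ and $d\in\D(x(0))$.
\end{assumption}

We call a solution \emph{admissible} if $x(0)\in\cX_0$ and $d\in\D(x(0))$. Given $0<\uT\le\pT<\infty$ and a gain $g>0$, the observer is
\begin{equation}\label{obs}
\begin{aligned}
&\left\{\begin{aligned}
&\dot\tau=1,\qquad \dot z=0,\\
&\dot{\hat x}=A\hat x+B\xi+\Lambda_1(g)(y-C\hat x),\\
&\dot\xi=\psi(\theta,\hat x,\xi)+\Lambda_2(g)(y-C\hat x),
\end{aligned}\right. &&\tau\in[0,\pT],\\
&\left\{\begin{aligned}
&\tau^+=0,\qquad z^+=\varphi(z,\hat x,\xi),\\
&\hat x^+=\hat x,\qquad \xi^+=\xi,
\end{aligned}\right. &&\tau\in[\uT,\pT],
\end{aligned}
\end{equation}
where $z$ lies in a finite-dimensional normed space $\cZ$ and $\theta=\gamma(z)\in\R^{n_\theta}$. The plant state does not jump. Consecutive jumps are between $\uT$ and $\pT$ apart, so $t$ and $j$ tend to infinity together along complete solutions.

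\subsection{The Identifier}
Fix a model set $\mathcal M=\{\hat\phi(\theta,\cdot):\theta\in\R^{n_\theta}\}$. The prediction error and the cost are
\[
\vep(\theta,x):=\phi(x)-\hat\phi(\theta,x),\qquad
\mathcal J(j,\theta):=\sum_{i=0}^{j-1}\mathrm k\big(i,j,\vep(\theta,x(t^i))\big)+\varrho(\theta),
\]
with $\mathrm k$ and $\varrho$ continuous and nonnegative. The \emph{core process} is the system formed by the clock $\tau$ and the plant. Along its solutions, consider the identifier driven by samples corrupted by a hybrid input $\delta$:
\begin{equation}\label{id}
z^+=\varphi(z,\alpha_{\rm in},\alpha_{\rm out}),\qquad (\alpha_{\rm in},\alpha_{\rm out})=(x,\phi(x))+\delta .
\end{equation}

\begin{definition}[Identifier Requirement \cite{BM}]\label{def}
The tuple $(\mathcal M,\cZ,\varphi,\gamma)$ meets the requirement relative to $\mathcal J$ if there are a compact set $\rZ\sr\subset\cZ$, $\beta_z\in\mathcal{KL}$ and Lipschitz $\rho_z,\rho_\theta\in\cK$ with the following properties. Each admissible solution of the core process has an index $j\sr$ and a solution $z\sr$ of \eqref{id} with $\delta=0$ such that $z\sr(j)\in\rZ\sr$ for $j\ge j\sr$, and:
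\begin{enumerate}
\item \textbf{Optimality:} $\theta\sr(j):=\gamma(z\sr(j))$ minimizes $\mathcal J(j,\cdot)$ for $j\ge j\sr$.
\item \textbf{Stability:} along the same core solution, every solution of \eqref{id} obeys
\[
|z(j)-z\sr(j)|\le\max\{\beta_z(|z(0)-z\sr(0)|,j),\ \rho_z(|\delta|_j)\}.
\]
\item \textbf{Regularity:} $|\gamma(z)-\gamma(z')|\le\rho_\theta(|z-z'|)$ for $z\in\cZ$ and $z'\in\rZ\sr$, and each $\hat\phi(\theta,\cdot)$ is $\mathcal C^1$ with locally Lipschitz derivative.
\end{enumerate}
\end{definition}

We understand the stability item to include the corresponding asymptotic gain: along complete solutions with bounded $\delta$,
\begin{equation}\label{C1}\tag{C1}
\limsup|z-z\sr|\le\rho_z\big(\limsup|\delta|\big).
\end{equation}

\begin{remark}
Property \eqref{C1} is automatic if the stability estimate may be started at any index $k$ in place of $0$, as is customary for ISS: let $j\to\infty$ and then $k\to\infty$. It is used in \cite[Appendix~A]{BM} to bound $\limsup|z-z\sr|$.
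\end{remark}

\subsection{The Extended Observer}
Choose $K=\col(K_1,\dots,K_{n+1})$, $K_i\in\R^{p\times p}$, such that
\[
M:=\begin{pmatrix}A&B\\0&0\end{pmatrix}-K\begin{pmatrix}C&0\end{pmatrix}
\]
is Hurwitz. Set $\Lambda_1(g):=\col(gK_1,\dots,g^nK_n)$ and $\Lambda_2(g):=g^{n+1}K_{n+1}$. Fix compact sets $\Theta\sr\supset\gamma(\rZ\sr)$, $X\sr\subset\R^{np}$ and $\Xi\sr\subset\R^p$, and let $S:=\Theta\sr\times X\sr\times\Xi\sr$. The continuous map $\psi$ is a saturated version of the derivative predicted by the model:
\begin{equation}\label{psi}
\psi(\theta,\hat x,\xi)=\partial_x\hat\phi(\theta,\hat x)(A\hat x+B\xi)\ \text{ on }S,\qquad |\psi|\le\bar\psi\ \text{ everywhere}.
\end{equation}
We understand the saturation to be Lipschitz at $S$, in the following sense. For some $L>0$, all $(\theta',x',\xi')\in S$ and all $\theta,\hat x,\xi,d$,
\begin{equation}\label{C2}\tag{C2}
\big|\psi(\theta,\hat x,\xi)-\partial_x\hat\phi(\theta',x')(Ax'+B\xi'+d)\big|
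\le L\big(|\theta-\theta'|+|(\hat x-x',\xi-\xi')|+|d|\big).
\end{equation}

\begin{remark}
Property \eqref{C2} follows from \eqref{psi} if $\psi$ is locally Lipschitz and $\partial_x\hat\phi$ is bounded on $\Theta\sr\times X\sr$. Indeed, $\psi$ is then Lipschitz within distance one of $S$, and its increments never exceed $2\bar\psi$. This is the estimate used in \cite[Appendix~A]{BM} to bound the term called $\tilde\psi$ there.
\end{remark}

\section{Main Result}\label{sec:main}
An admissible solution of the interconnection \eqref{plant}--\eqref{obs} contains a solution of the core process, to which Definition~\ref{def} assigns $\theta\sr$. Put
\begin{align*}
\vep\sr(t,j)&:=\vep(\theta\sr(j),x(t)), & \errObs&:=\max\{|\hat x-x|,|\xi-\phi(x)|\},\\
\dg&:=\col(g^{-1}d_1,\dots,g^{-n}d_n), & \errEst&:=\max\{|\hat x-x|,|\theta-\theta\sr|\},
\end{align*}
and $w:=(\dg,\nu)$. For complete solutions, let $\bar\vep:=\limsup|\vep\sr|$ and $\bar w:=\limsup|w|$.

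\begin{theorem}[Bin and Marconi {\cite[Theorem~1]{BM}}]\label{thm}
Let Assumption~\ref{ass} hold, let $M$ be Hurwitz and let $|\psi|\le\bar\psi$.
\begin{enumerate}
\item For each $g>0$ there are $\rho_0,\rho_1,\rho_2,\rho_3>0$ such that every admissible solution of \eqref{plant}--\eqref{obs} satisfies, at all times and for $i=1,\dots,n$,
\begin{equation}\label{T1}
|\hat x_i(t)-x_i(t)|\le\max\big\{\rho_0g^{i-1}\e^{-\rho_1gt}\errObs(0),\ \rho_2g^{i-n-1},\ \rho_3g^{i-1}|w|_t\big\}.
\end{equation}
The constants can be chosen independently of $g$ on any half-line $g\ge\underline g>0$.

\item Suppose also that the Identifier Requirement holds, with \eqref{C1}, and that $\psi$ satisfies \eqref{C2}. Then there are a linear $\rho\in\cK$ and $r,g\sr(\uT)>0$ with the following property. For $g\ge g\sr(\uT)$, every complete admissible solution along which $(x,\phi(x))$ eventually remains in $X\sr\times\Xi\sr$ satisfies
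\begin{align}
\limsup\errEst&\le\rho\big(\max\{\bar\vep,\ g^n\bar w\}\big),\label{T2}\\
\limsup|\hat x_i-x_i|&\le\max\{g^{i-n}\bar\vep,\ rg^{i-1}\bar w\},\qquad i=1,\dots,n.\label{T3}
\end{align}
\end{enumerate}
\end{theorem}

The proof, with explicit constants, is in Appendix~\ref{app:thm}. For $n\ge2$ the constants in \eqref{T1} cannot be uniform as $g\to0$. Indeed, taking $t=0$ and a large initial error in $\hat x_n$ alone forces $\rho_0\ge g^{1-n}$.

\section{On the Choice of the Gain}\label{sec:gain}
In the proof of \cite{BM}, the product $g\uT$ must be large for the error estimate to contract from one jump to the next. In the present proof, $\uT$ enters only through the coefficient of $\bar\vep$. This gives the following refinement, proved in Appendix~\ref{app:prop}. Here and below, $\ell$ is the product of the Lipschitz constants of $\rho_z$ and $\rho_\theta$.

\begin{proposition}\label{prop}
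Under the hypotheses of the second claim of Theorem~\ref{thm}, there are $g_0,c_0>0$, depending only on $K$, $L$ and $\ell$, such that for $g\ge g_0$ the solutions considered in that claim satisfy
\begin{equation}\label{P}
\limsup|\hat x_i-x_i|\le c_0\,g^{i-n-1}\Big(1+\frac1{g\uT}\Big)\bar\vep+c_0\,g^{i-1}\bar w .
\end{equation}
If $\bar\vep=\bar w=0$, then $\errEst\to0$ for every $g\ge g_0$. Moreover, \eqref{T3} holds with $r=3c_0$ whenever $g\ge\max\{g_0,\,3c_0,\,\sqrt{3c_0/\uT}\}$.
\end{proposition}

\section{Examples}\label{sec:ex}
The examples are not used in the proofs. In all of them $\D(x_0)=\{0\}$, $\nu=0$, $p=1$, $\cZ=\R$ and $\theta=z$. We write $\sat$ for the projection onto $[-1,1]$.

\subsection{An Identifier Without Asymptotic Gain}\label{ex:1}
Let $n=1$, $\phi(x)=-x$, $\cX_0=\{1\}$, $\cX=X\sr=\Xi\sr=[-1,1]$ and $\uT=\pT=1$. Take $\hat\phi(\theta,x)=\theta-x$, $\rZ\sr=\Theta\sr=\{0\}$ and $\psi=-\sat\xi$, so that \eqref{psi} and \eqref{C2} hold. Let $\chi$ equal $0$ on $(-\infty,1/4]$, equal $1$ on $[1/3,\infty)$, and be affine in between. Define
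\[
z^+=(1-\chi(\alpha_{\rm in}))\sat z+\chi(\alpha_{\rm in})(\alpha_{\rm in}+\alpha_{\rm out}).
\]
Then $z\sr=0$ has zero prediction error and is optimal for the least-squares cost. At the first jump $x\ge\e^{-1}>1/3$, so $1-\chi(\alpha_{\rm in})\le12|\delta|$ and $|z^+|\le14|\delta|$. At every jump $|z^+|\le\max\{|z|,2|\delta|\}$. The three items of Definition~\ref{def} therefore hold, with $\beta_z(s,j)=2^{-j}s$ and $\rho_z(s)=14s$.

Now take $\tau(0)=0$. The equations for $(\hat x,\xi)$ are globally Lipschitz and do not involve $z$. Solving them backwards, we can arrange that $\hat x=x$ and $\xi=1-x$ at $t=1$. The first jump then sets $z=1$. Lemma~\ref{lem}, applied to \eqref{err} on $[1,t]$ with $a=0$ and $b=2$, gives $|\hat x(t)-x(t)|\le3c/g$ for $t,g\ge1$. Since $\e^{-2}<1/4$, for all large $g$ we have $\hat x<1/4$ at every later jump. Thus $\theta-\theta\sr=1$ forever, although $\bar\vep=\bar w=0$. So \eqref{T2} can fail without \eqref{C1}.

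\subsection{A Merely Continuous Saturation}\label{ex:2}
Let $n=1$ and $K=\col(2,1)$. Let $\phi$, $\hat\phi$ and $\varphi$ vanish identically, and let $\cX_0,\cX,X\sr,\Xi\sr,\rZ\sr,\Theta\sr$ all equal $\{0\}$. Definition~\ref{def} and \eqref{C1} hold, and the continuous map $\psi=\sat\sqrt{|\hat x|}$ satisfies \eqref{psi}. For every $g\ge1$, the observer has the equilibrium $(\hat x,\xi)=(g^{-4},2g^{-3})$, while $x=0$ and $\bar\vep=\bar w=0$. So \eqref{T2} and \eqref{T3} can fail without \eqref{C2}.

\subsection{Sharpness of the Gain Threshold}
Let $n=2$, $\phi(x)=-x_1$, $K=\col(3,3,1)$ and $\uT=\pT$. Let $\cX_0=\cX=X\sr$ be the unit circle, and let $\rZ\sr=\Theta\sr=\Xi\sr=[-1,1]$. Take $\hat\phi(\theta,x)=\theta$, $\psi=0$ and $z^+=\alpha_{\rm out}$. This identifier is optimal for the squared prediction error at the last sample. All the hypotheses hold with $L=\ell=1$, whatever $\uT$ is, and $\bar\vep\le\uT$ because $|\dot x_1|\le1$.

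Along $x_1=\cos t$, the observer equations give $(\frac{d}{dt}+g)^3(\hat x_1-x_1)=-\sin t$. Hence, for $g\ge1$,
\[
\limsup|\hat x_1-x_1|=(1+g^2)^{-3/2}\ge2^{-3/2}g^{-3}.
\]
Inequality \eqref{T3} with $i=1$ then forces $g^2\uT\ge2^{-3/2}$. The order $\uT^{-1/2}$ in Proposition~\ref{prop} therefore cannot be lowered.

\section{Conclusions}
Both claims of the Bin--Marconi theorem, with its hypotheses read as in \eqref{C1} and \eqref{C2}, follow from one estimate for a stable linear system whose input is measured by its integrals. In that estimate the clock serves only to bound the number of updates in a time interval. We have not examined whether the same device shortens the analysis of the regulators in \cite{BBM,GBM}.

\appendices

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{lemma}\label{lem}
For a Hurwitz matrix $M$ there are $c,\lambda>0$ with the following property. Let $g>0$ and $a,b\ge0$, and let $\eta$ be absolutely continuous on $[s_0,t]$ with $\dot\eta=gM\eta+u$ almost everywhere. If
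\[
\Big|\int_s^tu\Big|\le a+b(t-s)\qquad\text{for all }s\in[s_0,t],
\]
then $|\eta(t)|\le c\big(\e^{-\lambda g(t-s_0)}|\eta(s_0)|+a+b/g\big)$.
\end{lemma}

\begin{IEEEproof}
Put $U(s):=\int_s^tu$. Then $\frac{d}{ds}(\eta+U)=gM(\eta+U)-gMU$ and $U(t)=0$. Variation of constants gives
\[
\eta(t)=\e^{gM(t-s_0)}\big(\eta(s_0)+U(s_0)\big)-\int_{s_0}^t\e^{gM(t-s)}gMU(s)\,ds .
\]
Choose $k,\lambda>0$ with $(1+\sigma)|\e^{M\sigma}|\le k\e^{-\lambda\sigma}$ for all $\sigma\ge0$. Since $|U(s)|\le(a+b/g)(1+g(t-s))$, the claim follows with $c:=k(1+|M|/\lambda)$.
\end{IEEEproof}

\medskip
\noindent\emph{The error equation.} Along an admissible solution, let $f(t):=\phi(x(t))$ and
\[
\eta:=\col\big(g^n(\hat x_1-x_1),\ g^{n-1}(\hat x_2-x_2),\ \dots,\ g(\hat x_n-x_n),\ \xi-f\big),
\]
so that
\begin{equation}\label{unscale}
|\hat x_i-x_i|\le g^{i-n-1}|\eta| .
\end{equation}
The signals $x,\hat x,\xi$ do not jump and $\phi$ is locally Lipschitz. Hence $f$ and $\eta$ are locally absolutely continuous functions of $t$ alone. Subtracting \eqref{plant} from \eqref{obs} gives, almost everywhere,
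\begin{equation}\label{err}
\dot\eta=gM\eta+u,\qquad u:=g^{n+1}\big(K\nu-\col(\dg,0)\big)+\col\big(0,\ \psi(\theta,\hat x,\xi)-\dot f\big).
\end{equation}
The first term of $u$ has norm at most $\kappa g^{n+1}|w|$, where $\kappa:=1+|K|$.

\medskip
\noindent\emph{First claim.} Let $\bar\phi>0$ bound $|\phi|$ on $\cX$. The integral of $\dot f$ over any interval has norm at most $2\bar\phi$. Lemma~\ref{lem}, with $s_0=0$, $a=2\bar\phi$ and $b=\bar\psi+\kappa g^{n+1}|w|_t$, gives
\begin{equation}\label{first}
|\eta(t)|\le c\big(\e^{-\lambda gt}|\eta(0)|+2\bar\phi+\bar\psi/g+\kappa g^n|w|_t\big).
\end{equation}
Let $g\ge\underline g>0$ and $m:=\max\{1,1/\underline g\}$. Then $|\eta(0)|\le2(mg)^n\errObs(0)$. By \eqref{unscale}, inequality \eqref{T1} holds with
\[
\rho_0=6cm^n,\qquad\rho_1=\lambda,\qquad\rho_2=3c(2\bar\phi+m\bar\psi),\qquad\rho_3=3c\kappa .
\]

\medskip
\noindent\emph{Second claim.} Let $g\ge1$. We may assume that $\bar\vep$ and $\bar w$ are finite, as otherwise there is nothing to prove. Then $w$ is essentially bounded, so $\eta$ is bounded by \eqref{first}, and $\bar\eta:=\limsup|\eta|$ is finite. The identifier obeys \eqref{id} with $\delta=(\hat x-x,\xi-f)$, and $|\delta|\le|\eta|$. By \eqref{C1} and the regularity item,
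\begin{equation}\label{theta}
\limsup|\theta-\theta\sr|\le\ell\bar\eta .
\end{equation}

Between jumps $\theta\sr$ is constant, so $\vep\sr$ is absolutely continuous there and $\dot f=\partial_x\hat\phi(\theta\sr,x)(Ax+Bf+d)+\dot\vep\sr$. Define $v$ by $u=v-\col(0,\dot\vep\sr)$. Eventually $(\theta\sr,x,f)\in S$. From then on, \eqref{C2} and $|d|\le g^n|w|$ give, almost everywhere,
\[
|v|\le L\big(|\theta-\theta\sr|+|\eta|\big)+(\kappa+L)g^{n+1}|w| .
\]
Take any $E>\bar\vep$ and $V>L(1+\ell)\bar\eta+(\kappa+L)g^{n+1}\bar w$. By \eqref{theta}, there is a time $s_0$ from which $|\vep\sr|\le E$ everywhere and $|v|\le V$ almost everywhere.

The jumps cut any interval $[s,t]\subset[s_0,\infty)$ into at most $2+(t-s)/\uT$ pieces. On each piece the integral of $\dot\vep\sr$ has norm at most $2E$. Therefore
\[
\Big|\int_s^tu\Big|\le4E+\Big(\frac{2E}{\uT}+V\Big)(t-s).
\]
Apply Lemma~\ref{lem}, let $t\to\infty$, and then let $E$ and $V$ decrease to their lower bounds. This yields
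\[
\bar\eta\le\frac{cL(1+\ell)}{g}\,\bar\eta+c\Big(4+\frac2{g\uT}\Big)\bar\vep+c(\kappa+L)g^n\bar w .
\]
For $g\ge g_0:=\max\{1,2cL(1+\ell)\}$, the first term on the right is at most $\bar\eta/2$. With $c_0:=2c\max\{4,\kappa+L\}$, we obtain
\begin{equation}\label{key}
\bar\eta\le c_0\Big(1+\frac1{g\uT}\Big)\bar\vep+c_0g^n\bar w .
\end{equation}

Finally, let $g\ge g\sr(\uT):=\max\{g_0,3c_0,1/\uT\}$. Then $\bar\eta\le3c_0\max\{\bar\vep,g^n\bar w\}$. Together with \eqref{theta} and $|\hat x-x|\le|\eta|$, this proves \eqref{T2} with $\rho(s)=3c_0(1+\ell)s$. Together with \eqref{unscale} and $3c_0\le g$, it proves \eqref{T3} with $r=3c_0$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Inequality \eqref{key} was obtained for all $g\ge g_0$. With \eqref{unscale} it gives \eqref{P}, and with \eqref{theta} it gives $\errEst\to0$ when $\bar\vep=\bar w=0$. If also $g\ge3c_0$ and $g^2\uT\ge3c_0$, the right side of \eqref{P} is at most $\frac23g^{i-n}\bar\vep+\frac13(3c_0)g^{i-1}\bar w$. This does not exceed the maximum in \eqref{T3}. \hfill$\blacksquare$

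\end{document}
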